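# Subset selection for matrices: simultaneous bounds for all singular values

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X\in\mathbb R^{m\times n}$ have rank $r$, where $1\le r\le k<m$. We show that $k$ of its rows form a matrix $A$ of rank $r$ with
$$\sigma_j(XA^+)\le \frac{6\sqrt{m(k+1)}}{k+1-r+j}\qquad\text{for all } j=1,\dots,r .$$
For large $r$ and $m\ge 2r$, this order is best possible whenever $j\le r/2$ and $k-r+j\ge\sqrt r$. The estimate comes from a determinantal inequality whose two extreme cases give the Frobenius norm bound of de Hoog and Mattheij and the spectral norm bound obtained from interlacing polynomials. With 7 in place of 6, the rows can be found in polynomially many operations. Three applications are given.

## 1 Introduction

Suppose that only $k$ rows of a matrix $X\in\mathbb R^{m\times n}$ of rank $r\le k$ can be kept. If these rows span the row space, then for some permutation matrix $P$
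$$PX=\begin{bmatrix}A\\ B\end{bmatrix}=\begin{bmatrix}I\\ H\end{bmatrix}A,\qquad A\in\mathbb R^{k\times n},\quad H=BA^+ ,\tag{1}$$
and the singular values of $H$ measure what has been lost. By maximizing the volume of $A$, de Hoog and Mattheij [6, Theorem 1] proved that $P$ can be chosen with
$$\|H\|_F^2\le\frac{r(m-k)}{k+1-r}.\tag{2}$$
Efficient algorithms attain this bound [1, 11]. For the individual singular values it gives
$$\sigma_j^2(H)\le\frac{r(m-k)}{j\,(k+1-r)},\tag{3}$$
which for $k=r$ is also the guarantee recently obtained for Bischof–Stewart pivoting [4].

Other selections give better bounds for the largest singular value. They rest on the barrier method [2, 1, 10] or on interlacing polynomials [14, 16, 17]. The latter method bounds $\|H\|$ in terms of an extreme zero of a Jacobi polynomial, from which Xie and Xu [16] deduce
$$\|XA^+\|\le\frac{\sqrt{(k+1)(m-r)}+\sqrt{r(m-k-1)}}{k+1-r}.\tag{4}$$
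The method of [14] can be aimed at any one singular value, but the rows it selects depend on which one. Likewise, the design algorithm of [12] treats one prescribed Schatten norm.

Our aim is to control the whole spectrum with a single selection. The case $k=r=n$ shows what to expect. If $|\det A|$ is maximal, it is classical that every minor of $H$ has modulus at most one. The Cauchy–Binet formula then gives
$$\sigma_1^2(H)\cdots\sigma_j^2(H)\le\binom rj\binom{m-r}j,\qquad\text{so}\qquad \sigma_j(H)\le\frac{e\sqrt{r(m-r)}}{j}.$$
Thus the singular values decay like $1/j$, whereas (3) gives only $1/\sqrt j$. For $k>r$ we wish to retain this decay and also obtain the full benefit of the extra rows seen in (4). To do so we replace the volume by
$$\det(A^TA-\theta B^TB),$$
maximized over the selections for which this matrix is positive definite. As a function of $\theta$, the maximum turns out to be a subsolution of Jacobi's differential equation.

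The resulting inequality (Theorem 1) contains both (2) and the interlacing bound. It also yields one selection which meets (2) within a factor 2, meets (4) with each radicand increased by $r$, and satisfies the estimate in the abstract. For $m\ge 2k$ and $k\le 2r$, that estimate improves (3) by a factor of order
$$\frac{j}{k+1-r}+\frac{k+1-r}{j}.$$
For large $r$, $m\ge2r$ and $k-r\ge\sqrt r$, it determines the worst-case order of $XA^+$ in every unitarily invariant norm.

The right side of (2) is not itself lowered here. Also, our upper and lower bounds do not meet when $k-r+j$ is small compared with $\sqrt r$. That range includes the case $k=r$, $j=1$, which is the subject of a conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [7].

Section 2 contains the notation, the main inequality, its sharpness and an algorithm, followed by the case $k<r$. Section 3 returns to the three applications considered in [6].

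## 2 The Main Results

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $C^+$ for the pseudoinverse. Singular values $\sigma_1(C)\ge\sigma_2(C)\ge\cdots$ are continued by zeros. The rows of $X$ are $x_i^T$, and $X_S$ consists of those with $i\in S$. For $1\le r=\operatorname{rank}(X)\le k<m$ we put
$$d=m-k,\qquad a=k+1-r,\qquad N=\min(r,d).$$

Let $X=UDV^T$ be the singular value decomposition, with $U\in\mathbb R^{m\times r}$. When (1) holds, $H$ and $XA^+$ are unchanged if $X$ is replaced by $U$. In proving upper bounds we may therefore assume that $n=r$ and $X^TX=I$. Writing $s_j=\sigma_j^2(H)$, we have $s_j=0$ for $j>N$ and
$$\sigma_j^2(XA^+)=1+s_j,\qquad j=1,\dots,r.$$

We shall compare $H$ with the polynomial
$$q(z)=\sum_{l=0}^N\binom rl\binom dl\binom{a+l-1}{l}^{-1}(-z)^l .$$
Define
$$\mathcal Lf=z(1+z)f''+b(z)f'+rd\,f,\qquad b(z)=a-(r+d-1)z .$$
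For a polynomial $\sum c_lz^l$, the equation $\mathcal Lf=0$ reads $(l+1)(l+a)c_{l+1}=-(r-l)(d-l)c_l$. Its polynomial solutions are therefore the multiples of $q$. Up to a constant, $q$ is $(1+z)^NP_N^{(k-r,\,|r-d|)}\big(\frac{1-z}{1+z}\big)$, where $P_N^{(\cdot,\cdot)}$ is the Jacobi polynomial. The zeros of the latter are simple and lie in $(-1,1)$, so
$$q(z)=\prod_{j=1}^N(1-\rho_jz),\qquad \rho_1>\dots>\rho_N>0,\qquad \sum_j\rho_j=\frac{rd}{a}.$$

**Theorem 1.** *Let $1\le r=\operatorname{rank}(X)\le k<m$ and $0\le\theta<1/\rho_1$. Then there is a permutation matrix $P$ for which (1) holds, $\theta\|H\|^2<1$, and*
$$\frac{\det(I-zH^TH)}{\det(I-\theta H^TH)}\le\frac{q(z)}{q(\theta)},\qquad -1\le z\le\theta.\tag{5}$$

*Proof.* Take $X^TX=I$. For a set $S$ of $k$ indices, let $A=X_S$, let $B$ contain the other rows, and put
$$M_S(z)=A^TA-zB^TB,\qquad f_S(z)=\det M_S(z).$$
Note that $f_S(-1)=1$. Call $S$ *admissible at $z$* if $M_S(z)$ is positive definite. Let $F(z)$ be the largest value of $f_S(z)$ over admissible sets, or zero if there are none. Then $F$ is continuous, since it is the maximum over all $S$ of the product of the positive parts of the eigenvalues of $M_S(z)$. Also $F(0)>0$. We shall show that
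$$\frac{F(z)}{q(z)}\le\frac{F(\theta)}{q(\theta)},\qquad -1\le z\le\theta.\tag{6}$$

*Step 1: interchanges.* As in [6], we sum over all interchanges of a kept row with a deleted row. We claim that
$$\sum_{i\in S,\ j\notin S}\big(f_S-f_{S-i+j}\big)=(1+z)\,\mathcal Lf_S .\tag{7}$$
Both sides are polynomials, so we may suppose that $M=M_S(z)$ is invertible. Put $w=1+z$, $K=M^{-1}B^TB$ and $\phi=\operatorname{tr}K$. Then
$$M^{-1}A^TA=I+zK,\qquad f_S'/f_S=-\phi,\qquad f_S''/f_S=\phi^2-\operatorname{tr}K^2 .$$
An interchange adds $w(x_jx_j^T-x_ix_i^T)$ to $M$, so
$$\frac{f_{S-i+j}}{f_S}=(1-w\,x_i^TM^{-1}x_i)(1+w\,x_j^TM^{-1}x_j)+w^2(x_i^TM^{-1}x_j)^2 .$$
The sum of these $kd$ ratios is
$$\big(k-w(r+z\phi)\big)(d+w\phi)+w^2(\phi+z\operatorname{tr}K^2).$$
Subtracting it from $kd$ leaves $w\,[\,rd-b(z)\phi+zw(\phi^2-\operatorname{tr}K^2)\,]$, which proves (7).

The left side of (7) vanishes when summed over $S$. Hence
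$$\sum_S f_S(z)=q(z)\sum_Sf_S(0),\tag{8}$$
which recovers the expected polynomial of [14, 16].

Now suppose that $z>0$ and that an admissible $S$ attains $F(z)$. Each $M_{S-i+j}(z)$ is a positive definite matrix minus a matrix of rank at most one, so it has at most one nonpositive eigenvalue. Thus $S-i+j$ is either admissible or has $f_{S-i+j}(z)\le0$. In both cases $f_{S-i+j}(z)\le f_S(z)$, and (7) gives $\mathcal Lf_S(z)\ge0$.

*Step 2: $z\ge0$.* We use Sturm's comparison argument. Let $[0,z_1)$ be the largest interval of this form in $[0,1/\rho_1)$ on which $F>0$. Call a point exceptional if it is a zero of some $f_S$ or of some nonzero difference $f_S-f_{S'}$. There are finitely many such points. Between consecutive ones, $F$ coincides with a single $f_S$, and so $\mathcal LF\ge0$. On $(0,z_1)$ put
$$W=\omega\,(F'q-Fq'),\qquad \omega(z)=z^a(1+z)^{-m}.$$
Since $\omega'/\omega=b(z)/(z(1+z))$, away from the exceptional points we have
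$$W'=\frac{\omega}{z(1+z)}\,(q\,\mathcal LF-F\,\mathcal Lq)\ge0 .$$
Near an exceptional point, $F$ is the maximum of the polynomials $f_S$ with $S$ admissible at that point. So $F'$, and with it $W$, can only jump upwards.

As $W(0+)=0$, it follows that $W\ge0$. Thus $F/q$ is nondecreasing on $[0,z_1)$. In particular $F(z_1)\ge F(0)q(z_1)$, which forces $z_1=1/\rho_1$. This proves (6) for $z\ge0$.

*Step 3: $z=-y$ with $0\le y\le1$.* Form a random set $T$ by adding each index outside $S$ to $S$ independently with probability $y$. By the Cauchy–Binet formula,
$$f_S(-y)=\sum_{|J|=r}y^{|J\setminus S|}\det(X_J)^2=\mathbb E\det(X_T^TX_T),$$
and
$$\det(X_T^TX_T)=\binom{|T|-r}{k-r}^{-1}\sum_{S'\subset T,\ |S'|=k}f_{S'}(0).$$
Hence $f_S(-y)=\sum_{S'}c(S,S')f_{S'}(0)$, where for fixed $y$ the coefficient $c(S,S')\ge0$ depends only on $|S\cap S'|$. All row and column sums of the array $c$ are therefore equal. Summing over $S$ and using (8) shows that their common value is $q(-y)$. Thus $F(-y)\le q(-y)F(0)$, which with Step 2 completes the proof of (6).

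Finally, $F(\theta)>0$, so we may choose an admissible $S$ attaining it. Then $A$ has rank $r$, $\theta\|H\|^2<1$ and $f_S(z)=f_S(0)\det(I-zH^TH)$. For $z\le\theta$ the set $S$ is still admissible, so $f_S(z)\le F(z)$, and (5) follows from (6). #

The two sides of (5) agree at $z=\theta$. Comparing their derivatives there gives
$$\sum_{j=1}^N\frac{s_j}{1-\theta s_j}\le\Phi(\theta),\qquad \Phi(z):=-\frac{q'(z)}{q(z)}=\sum_{j=1}^N\frac{\rho_j}{1-z\rho_j}.\tag{9}$$
The left side is a form of the barrier function of [2]. For $\theta=0$, (9) is exactly (2). At the other extreme, letting $\theta\uparrow1/\rho_1$ gives a selection with $\|H\|^2\le\rho_1$, since there are finitely many selections. This is the interlacing bound behind [16, 17].

The case $\theta=0$ also extends (2) to a range of exponents, with no loss in the constant.

**Corollary 1.** *Let $1\le r=\operatorname{rank}(X)\le k<m$. Then there is a $P$ for which (1) holds and*
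$$\sum_{j=1}^N\sigma_j^p(XA^+)\le\sum_{j=1}^N(1+\rho_j)^{p/2}\qquad\text{for all }0<p\le2 .$$

*Proof.* Taking $\theta=0$ and $z=-t/(1+t)$ in (5) gives $\prod_j(1+t(1+s_j))\le\prod_j(1+t(1+\rho_j))$ for $t>0$. For $p<2$, use the fact that $x^{p/2}$ is a positive constant multiple of $\int_0^\infty\log(1+tx)\,t^{-1-p/2}\,dt$. The case $p=2$ is (9). #

To obtain explicit bounds for intermediate $\theta$, let
$$R=\frac{\sqrt{rd+am}+\sqrt{rd}}{a},\qquad \theta_*=\frac1{R^2-1}.$$
Here $R$ is the right side of (4) with $r$ added to each radicand.

**Theorem 2.** *Let $1\le r=\operatorname{rank}(X)\le k<m$ and $0\le\varepsilon\le1$. Then there is a $P$ for which (1) holds and, simultaneously,*
$$\|H\|_F^2\le\frac{2}{2-\varepsilon}\cdot\frac{r(m-k)}{k+1-r},\qquad \varepsilon\|H\|^2\le R^2-1,\tag{10}$$
$$\prod_{l=1}^j\big(1+\sigma_l^2(H)\big)\le e^{\varepsilon a/2}\left(\frac{e^2\,r(m-k)}{j^2}\right)^{j},\qquad j=1,\dots,N.\tag{11}$$

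*Proof.* We first estimate $\Phi$. The roots of $ax^2-2\sqrt{rd}\,x-m$ are $R$ and $-R'$, where $0<R'<R$. If $z=1/(x^2-1)$ with $x\ge R$, then $b(z)=z(ax^2-m)>0$ and
$$\Delta(z):=b(z)^2-4rd\,z(1+z)=a^2z^2(x^2-R^2)(x^2-R'^2).$$
Since $z(x^2-R^2)=1-z/\theta_*$, we obtain
$$b(z)>0,\qquad \Delta(z)\ge a^2(1-z/\theta_*)^2\qquad(0\le z\le\theta_*),$$
and $\Delta(\theta_*)=0$.

On $[0,1/\rho_1)$ the equation $\mathcal Lq=0$ becomes
$$z(1+z)\Phi^2-b\,\Phi+rd=z(1+z)\Phi'\ge0,$$
so that $(2rd/\Phi-b)^2\ge\Delta$. At $z=0$ we have $2rd/\Phi-b=a>0$. By continuity,
$$\frac{2rd}{\Phi(z)}\ge b(z)+a(1-z/\theta_*)\tag{12}$$
for $0\le z<\min(\theta_*,1/\rho_1)$. The right side is at least $b(\theta_*)>0$, while $\Phi$ is unbounded near $1/\rho_1$. Hence $\theta_*<1/\rho_1$, and (12) holds on $[0,\theta_*]$. Using $\Delta(\theta_*)=0$, we get
$$\theta_*\Phi(\theta_*)\le\frac{2rd\,\theta_*}{b(\theta_*)}=\frac{b(\theta_*)}{2(1+\theta_*)}\le\frac a2 .$$
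As $\Phi=-q'/q$ is increasing, integration gives
$$q(\varepsilon\theta_*)\ge e^{-\varepsilon a/2}.\tag{13}$$

Now apply Theorem 1 with $\theta=\varepsilon\theta_*$. The second bound in (10) is immediate. For the first, let $\Sigma=\sum_{j\le N}s_j$, which we may suppose positive. By (9) and the convexity of $s/(1-\theta s)$, we have $\Sigma/(1-\theta\Sigma/N)\le\Phi(\theta)$. Since $2rd/N\ge r+d-1$, (12) yields
$$\frac{2rd}{\Sigma}\ge\frac{2rd}{\Phi(\theta)}+\frac{2rd\,\theta}{N}\ge b(\theta)+a(1-\varepsilon)+(r+d-1)\theta=(2-\varepsilon)a .$$

For (11), put $y_j=j^2/(rd)\le1$. From the definition of $q$,
$$q(-y_j)\le\sum_{l\ge0}\frac{j^{2l}}{(l!)^2}\le e^{2j}.$$
Using (5), (13) and $\det(I-\theta H^TH)\le1$, we conclude that
$$y_j^{\,j}\prod_{l\le j}(1+s_l)\le\det(I+y_jH^TH)\le\frac{q(-y_j)}{q(\theta)}\le e^{\varepsilon a/2+2j}.\quad\#\tag{14}$$

**Corollary 2.** *Let $1\le r=\operatorname{rank}(X)\le k<m$. Then there is a $P$ for which (1) holds with $\|H\|_F^2\le 2r(m-k)/(k+1-r)$, $\|XA^+\|\le R$ and*
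$$\sigma_j(H)\le\sigma_j(XA^+)\le\frac{6\sqrt{m(k+1)}}{k+1-r+j},\qquad j=1,\dots,r.\tag{15}$$

*Proof.* Take $\varepsilon=1$ and write $\sigma=\sigma_j(XA^+)$ and $\Gamma=\sqrt{m(k+1)}$. Since $rd+am=\Gamma^2-rk$, we have $a\sigma\le aR\le2\Gamma$. It remains to show that $j\sigma\le4\Gamma$.

For $j\le a$ this is now clear. For $j>N$ it holds because $\sigma=1$. For $a<j\le N$, (11) gives $j\sigma\le e^{5/4}\sqrt{rd}\le3.5\,\Gamma$. #

We next show that (15) has the correct order once $k-r+j\ge\sqrt r$.

**Theorem 3.** *There are absolute constants $c>0$ and $r_0$ with the following property. For $r\ge r_0$ and $m\ge2r$ there is an $X\in\mathbb R^{m\times r}$ of rank $r$ such that every submatrix $A\in\mathbb R^{k\times r}$ of rank $r$, for every $k\ge r$, satisfies*
$$\sigma_j(XA^+)\ge\frac{c\sqrt{mk}}{k-r+j+\sqrt r},\qquad 1\le j\le r/2 .$$

*Proof.* We use two facts about matrices with independent standard normal entries.

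* If $G$ is $r\times r$ and $1\le l\le r/2$, then $\sigma_{r+1-l}(G)>C_1l/\sqrt r$ with probability at most $C_1e^{-c_1l^2}$, where $C_1,c_1>0$ are absolute constants (Szarek [15]).
* If $Z$ is $2r\times r$ and $t>0$, then $\sigma_r(Z)<\sqrt{2r}-\sqrt r-t$ with probability at most $e^{-t^2/2}$ [5].

The matrix $Z$ has at most $4^r$ submatrices of size $r\times r$. Each of its rows has norm above $2\sqrt r$ with probability exponentially small in $r$. Fix $C_2$ with $c_1C_2^2\ge2$. For large $r$, a union bound gives a $Z$ with $\sigma_r(Z)\ge\sqrt r/4$, with all rows of norm at most $2\sqrt r$, and such that every $r\times r$ submatrix $G$ satisfies
$$\sigma_{r+1-l}(G)\le C_1l/\sqrt r,\qquad C_2\sqrt r\le l\le r/2 .$$
We also take $r$ so large that $\lceil C_2\sqrt r\rceil\le r/2$.

Let $X$ consist of $\lfloor m/(2r)\rfloor$ copies of $Z$, completed by zero rows. Then $\|Xv\|\ge\sqrt m\,\|v\|/8$ for all $v$. Since $XA^+(Av)=Xv$, we have $\sigma_j(XA^+)\ge\sqrt m/(8\delta)$ whenever $\|Av\|\le\delta\|v\|$ on a subspace of dimension $j$.

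Suppose first that $k-r+j\le r/2$, and put $l=\max(k-r+j,\lceil C_2\sqrt r\rceil)$. Having rank $r$, the matrix $A$ contains $r$ distinct rows of $Z$, which form a matrix $G$. On a subspace of dimension $l$ we have $\|Gv\|\le C_1l\|v\|/\sqrt r$. Requiring the other $k-r$ rows of $A$ to annihilate $v$ leaves dimension at least $j$. So we may take $\delta=C_1l/\sqrt r$, and the result follows because $k\le3r/2$.

Otherwise $k\le3(k-r+j)$. As $\sigma_{r+1-j}^2(A)\le\|A\|_F^2/(r+1-j)\le8k$, we may take $\delta=\sqrt{8k}\le9(k-r+j)/\sqrt k$. #

Let $r\ge r_0$, $m\ge2r$ and $r+\sqrt r\le k<m$, and let $\Lambda\in\mathbb R^{m\times k}$ have the nonzero singular values $\sqrt{mk}/(a+j)$, $j=1,\dots,r$. In any unitarily invariant norm, keeping only the largest $\lfloor r/2\rfloor$ of them loses at most a factor 3. Corollary 2 and Theorem 3 therefore show that the worst-case value of the smallest attainable norm of $XA^+$ equals the norm of $\Lambda$, up to absolute constants. One selection attains this order for all the norms.

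For the trace norm the order is determined even when $k=r$. It is $\sqrt{mr}\,\log r$, whereas (2) gives $r\sqrt m$.

The selection in Theorem 1 is defined by a global maximum. At a small cost in the constant, (15) can be achieved by deleting rows one at a time. Here we use the interlacing method of [13, 14], with a different quantity guiding each step.

**Theorem 4.** *Let $1\le r=\operatorname{rank}(X)\le k<m$. Given an orthonormal basis for the range of $X$, a deterministic algorithm finds a $P$ for which (1) holds, $\|XA^+\|\le R$, and (15) holds with 7 in place of 6. The number of arithmetic operations and square roots is polynomial in $m$.*

*Proof.* Take $X^TX=I$. For $|T|\ge k$, let $g_T(z)$ and $p_T(\lambda)$ be the means of $f_S(z)$ and $\det(X_S^TX_S-\lambda I)$ over the $k$-subsets $S$ of $T$. Then $g_T(z)=(1+z)^rp_T(z/(1+z))$. By the Cauchy–Binet formula, $p_T$ is obtained from $\det(X_T^TX_T-\lambda I)$ by multiplying the coefficient of $\lambda^{r-i}$ by $\binom ki/\binom{|T|}i$. That is,
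$$p_T(\lambda)=\prod_{l=k+1}^{|T|}\frac1l\Big(l-r+\lambda\frac d{d\lambda}\Big)\det(X_T^TX_T-\lambda I).\tag{16}$$
Put $\lambda_*=\theta_*/(1+\theta_*)=R^{-2}$ and, with $y_j$ as in (14),
$$\nu(T)=\sum_{j=1}^N2^{-j}\,\frac{g_T(-y_j)}{q(-y_j)}\ge0 .$$

Start from $T=\{1,\dots,m\}$. While $|T|>k$, delete the index $i$ that minimizes $\nu(T-i)/g_{T-i}(\theta_*)$ subject to $g_{T-i}(\theta_*)>0$. By (16), this requires $O(m^2)$ characteristic polynomials of order $r$ in total. We claim that at every stage
$$p_T>0\ \text{ on }(-\infty,\lambda_*],\qquad \nu(T)\le g_T(\theta_*)/q(\theta_*).\tag{17}$$

Initially this follows from (8). Since $\nu(T)$ and $g_T(\theta_*)>0$ are the means of $\nu(T-i)\ge0$ and $g_{T-i}(\theta_*)$ over $i\in T$, an eligible index exists and the second condition is preserved.

For the first condition, note that $\det(X_T^TX_T-vv^T-\lambda I)$ is an affine function of the squared coordinates of $v$ in an eigenbasis of $X_T^TX_T$. So every convex combination of the polynomials $\det(X_{T-i}^TX_{T-i}-\lambda I)$ has this form, and its zeros are real. By Rolle's theorem, each operator in (16) preserves this property. Thus every convex combination of the $p_{T-i}$ has only real zeros.

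Polynomials of equal degree and equal leading coefficient with this property have a common interlacing [13, Lemma 4.5]. In particular, the largest of their smallest zeros, say $\mu$, does not exceed the second smallest zero of any of them. Each $p_{T-i}$ is therefore nonpositive between its smallest zero and $\mu$. Hence $p_T(\mu)\le0$, and so $\mu>\lambda_*$. It follows that any $p_{T-i}$ which is positive at $\lambda_*$ is positive on $(-\infty,\lambda_*]$. This proves (17).

For the final set $S$, (17) gives $\|XA^+\|\le R$ and, by (13),
$$f_S(-y_j)\le2^je^{a/2}q(-y_j)f_S(0).$$
As in (14), we obtain (11) for $\varepsilon=1$ with an extra factor $2^j$. In the proof of Corollary 2, $e^{5/4}$ is then replaced by $\sqrt2\,e^{5/4}<5$. #

We turn to the case $k<r$. Here [6, Corollary 2], like [8, 9], bounds each ratio $\sigma_i(X)/\sigma_i(A)$ by a quantity of order $\sqrt{k(m-k)}$. The rows can be chosen so that few of the ratios are this large.

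**Corollary 3.** *Let $1\le k<\operatorname{rank}(X)$. Then there is a submatrix $A$ of $k$ rows with $\sigma_i(X)\le\sqrt{1+k(m-k)}\,\sigma_i(A)$ for $i\le k$, and*
$$\Big(\prod_{i\in J}\frac{\sigma_i(X)}{\sigma_i(A)}\Big)^{1/j}\le\frac{e\sqrt{k(m-k)}}{j}$$
*for every $J\subset\{1,\dots,k\}$ with $1\le j=|J|\le m-k$.*

*Proof.* Following [6], split $U=[U_1\ U_2]$, $D=\operatorname{diag}(D_1,D_2)$ and $V=[V_1\ V_2]$ after the first $k$ singular values. Apply Theorem 2 with $\varepsilon=0$ to $U_1$, and let $[U_{11}\ U_{12}]$ be the selected rows of $U$. Then $\|U_{11}^{-1}\|^2\le1+k(m-k)$ and
$$\prod_{l\le j}\sigma_l(U_{11}^{-1})\le\big(e\sqrt{k(m-k)}/j\big)^j,\qquad j\le\min(k,m-k).\tag{18}$$
Since $D_1=U_{11}^{-1}(AV_1)$, the Gel'fand–Naimark inequality [3, Chapter III] gives
$$\prod_{i\in J}\sigma_i(X)\le\prod_{l\le j}\sigma_l(U_{11}^{-1})\prod_{i\in J}\sigma_i(AV_1).$$
Both assertions follow, as $\sigma_i(AV_1)\le\sigma_i(A)$. #

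## 3 Some Applications

We begin with the removal of observations from a linear model. Let $X$ have rank $n\le k<m$, and suppose that we observe $Xv+\xi$, where the errors $\xi_i$ are uncorrelated with mean zero and variance $\beta^2$. Let $\hat v$ be the least squares estimate from the $k$ retained observations. A design is commonly judged by its mean square error, its worst variance or its determinant. Theorem 2 controls all three together.

**Lemma 1.** *Let $\operatorname{rank}(X)=n\le k<m$ and $0<\varepsilon\le1$. Then there is a selection of $k$ rows such that*
$$\mathbb E\|X(\hat v-v)\|^2\le\beta^2\Big(n+\frac2{2-\varepsilon}\cdot\frac{n(m-k)}{k+1-n}\Big),$$
$$\operatorname{var}(u^T\hat v)\le\Big(1+\frac{R^2-1}{\varepsilon}\Big)\beta^2\,u^T(X^TX)^{-1}u\qquad\text{for all }u\in\mathbb R^n,$$
$$\det(A^TA)\ge e^{-\varepsilon(k+1-n)/2}\max_{|S|=k}\det(X_S^TX_S).$$

*Proof.* The covariance of $\hat v$ is $\beta^2(A^TA)^{-1}$. So the mean square error is $\beta^2(n+\|H\|_F^2)$, and $(1+\|H\|^2)A^TA-X^TX$ is positive semidefinite. The first two bounds now follow from (10).

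For the third we may take $X^TX=I$. With $\theta=\varepsilon\theta_*$, the selected set satisfies $f_S(0)\ge f_S(\theta)=F(\theta)\ge q(\theta)F(0)$ by (6), and (13) applies. #

The second application is the stabilization of an ill-conditioned least squares problem with matrix $X^T$ by keeping only $k<\operatorname{rank}(X)$ variables. In [6] the selection is assessed by the largest principal angle between the row space of $A$ and the range of $V_1$. We can bound all the principal angles $\vartheta_1\ge\vartheta_2\ge\cdots$.

**Lemma 2.** *Let $1\le k<\operatorname{rank}(X)$. For the selection in Corollary 3,*
$$\tan\vartheta_j\le\frac{\sigma_{k+1}(X)}{\sigma_k(X)}\cdot\frac{e\sqrt{k(m-k)}}{j},\qquad j=1,\dots,\min(k,m-k).$$

*Proof.* We have $A=U_{11}D_1(V_1^T+CV_2^T)$ with $C=D_1^{-1}U_{11}^{-1}U_{12}D_2$. Hence
$$\tan\vartheta_j=\sigma_j(C)\le\|D_1^{-1}\|\,\|D_2\|\,\sigma_j(U_{11}^{-1}),$$
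and (18) completes the proof. #

Finally, consider an underdetermined system $X^Tx=w$ with $\operatorname{rank}(X)=n\le k<m$. Its minimum norm solution is $x_L=(X^+)^Tw$. Placing $(A^+)^Tw$ in the selected positions gives a solution $x$ with at most $k$ nonzero entries. The ratio $\|x\|/\|x_L\|$ can be as large as $\|XA^+\|$, but the bound improves once a few directions of $w$ are excluded.

**Lemma 3.** *Let $\operatorname{rank}(X)=n\le k<m$. There are a selection of $k$ rows and subspaces $\mathbb R^n=E_1\supset\dots\supset E_n$, with $E_j$ of codimension $j-1$, such that*
$$\|x\|\le\frac{6\sqrt{m(k+1)}}{k+1-n+j}\,\|x_L\|\qquad\text{for all }w\in E_j .$$

*Proof.* Use the selection in Corollary 2. We have $(A^+)^Tw=(XA^+)^Tx_L$, and $w\mapsto x_L$ is a bijection onto the range of $X$. Let $E_j$ consist of those $w$ for which $x_L$ is orthogonal to the first $j-1$ left singular vectors of $XA^+$, and apply (15). #

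## References

[1] H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.* 34 (2013).

[2] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012).

[3] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[4] A. Damle, Computing strong rank-revealing factorizations for matrices with orthonormal rows, arXiv:2607.13532.

[5] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001.

[6] F. R. de Hoog and R. M. M. Mattheij, Subset selection for matrices, *Linear Algebra Appl.* 422 (2007).

[7] S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin, A theory of pseudoskeleton approximations, *Linear Algebra Appl.* 261 (1997).

[8] M. Gu and S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.* 17 (1996).

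[9] Y. P. Hong and C.-T. Pan, Rank-revealing QR factorizations and the singular value decomposition, *Math. Comp.* 58 (1992).

[10] I. Kozyrev and A. Osinsky, Subset selection for matrices in spectral norm, arXiv:2507.20435.

[11] I. Kozyrev and A. Osinsky, Subset selection for matrices by volume sampling, arXiv:2610.08576.

[12] L. C. Lau, R. Wang and H. Zhou, Experimental design for any $p$-norm, arXiv:2305.01942.

[13] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families I: Bipartite Ramanujan graphs of all degrees, *Ann. of Math.* 182 (2015).

[14] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families III: Sharper restricted invertibility estimates, arXiv:1712.07766.

[15] S. J. Szarek, Condition numbers of random matrices, *J. Complexity* 7 (1991).

[16] J. Xie and Z. Xu, Subset selection for matrices with fixed blocks, arXiv:1903.06350.

[17] Z. Xu, New lower bounds for the minimum singular value in matrix selection, arXiv:2508.10452.
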